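# Kernels Are Unavoidable for Private Global Group Fairness in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much global unfairness $K\ge2$ clients can detect when every record must remain differentially private from the server. For every integral probability metric, we give a formula for the smallest detectable unfairness. It is tight up to universal constants once the dataset is large relative to the number of possible scores. The formula rests on a converse to the observation that privacy noise acts as a change of kernel: every private audit, however many rounds it uses, is matched up to constants by a Maximum Mean Discrepancy (MMD) test in which each client sends one number. Consequently, a fairness metric can be audited at the accuracy of a private sum if and only if it is dominated by an MMD with a bounded kernel. This holds already for two clients. The same domination constant governs the measurement of unfairness and the training of fair models. We deduce sharp rates for the Kolmogorov, total variation and Wasserstein metrics.

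## 1 INTRODUCTION

Institutions that train a model together often need its scores to be distributed alike in two demographic groups, across all their records. They cannot check this client by client, because opposite local biases may cancel in the aggregate. Rychener, Kuhn and Hu (2025) prove that no metric-based fairness penalty decomposes over the clients. They overcome this obstacle for the MMD by sharing a few predictions in each round, and they observe that adding privacy noise to these predictions merely changes the kernel.

In their work the MMD is a convenient choice. Statistical parity, however, is usually stated in the Kolmogorov or Wasserstein metric. We ask whether a better protocol could handle such metrics equally well. Suppose that $K$ clients hold $N$ records from each group in total, let $\varepsilon$ be the privacy budget, and put $t=\sqrt K/\varepsilon$. Three settings should be distinguished.

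*A trusted curator* can compute any bounded integral probability metric on the pooled data and add noise. The error is $O(1/(\varepsilon N))$.

*Local group fairness* can be assessed by letting each client add noise to its own unfairness. The average has error $O(t/N)$, again for every such metric.

*Global group fairness* is different. We prove that the smallest unfairness detectable in a metric $\mathcal D$ is of order

$$
\frac1N\,\inf\Big\{at+bt^2:\ \mathcal D\le a\,\mathrm{MMD}_\kappa+b\,\mathrm{TV}\ \text{ for some kernel }\kappa\le1\Big\}.
$$

Thus the best possible strategy is to bound the metric by an MMD and then work with that MMD. The cause is Simpson's paradox. An audit must accept every way of splitting fair data into cancelling local biases. Averaging over these splits produces a positive definite function, and hence a kernel.

We contribute (1) the formula above, which holds for all metrics and ranges from two clients to the cross-device regime, (2) a theorem that extracts a kernel from any interactive private protocol, together with a matching one-round algorithm, and (3) corresponding bounds for measuring unfairness and for fair training.

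**Notation.** Scores lie in a set $\mathcal Y$ with at least two elements. We write $V$ for the space of finitely supported functions $z:\mathcal Y\to\mathbb R$ with $\sum_yz(y)=0$, and $V_{\mathbb Z}$ for its integer-valued elements. The indicator of $y$ is $\mathbf 1_y$, and $\langle\psi,z\rangle=\sum_y\psi(y)z(y)$. The set $\mathcal K$ consists of the positive semidefinite kernels on $\mathcal Y$ with $\kappa(y,y)\le1$ for all $y$. It contains $I(y,y')=\mathbf 1_y(y')$. We set $\|z\|_\kappa^2=\sum_{y,y'}\kappa(y,y')z(y)z(y')$, so that $\mathrm{MMD}_\kappa(\mathbb P,\mathbb Q)=\|\mathbb P-\mathbb Q\|_\kappa$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## 2 RELATED WORK

**Fair Federated Learning.** Rychener, Taskesen and Kuhn (2022) quantify unfairness by integral probability metrics. Rychener, Kuhn and Hu (2025) bring the MMD penalty to federated learning and analyze one privacy mechanism, without lower bounds on its accuracy. Xue and Yu (2026) study private federated classification under a scalar disparity constraint. Without fairness, optimal rates for private convex learning across silos are due to Lowy and Razaviyayn (2023).

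**Private Testing.** Sharp rates are known for particular metrics under local privacy (Acharya et al., 2019; Kent et al., 2025), and nearly sharp Wasserstein rates are known under central privacy (Lee et al., 2026). Cai et al. (2024) treat one-round federated testing with identically distributed clients. These results concern sampled populations. Ours concern the aggregated dataset of arbitrarily heterogeneous clients.

**Multi-Party Differential Privacy.** The factor $\sqrt K$ for private sums is due to Beimel et al. (2008) and Chan et al. (2012). Interactive lower bounds are known for specific problems, including Hamming distance (McGregor et al., 2010), selection (Asi et al., 2026), and joint realizability by thresholds or halfspaces (Haghifam et al., 2026). We borrow the term *resolution* from the last paper, which also contains a two-party equality test with $O(1/\varepsilon^2)$ records.

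The closest general result is that of Edmonds et al. (2020). They show that an approximate factorization norm characterizes, up to logarithmic factors, the non-interactive locally private release of *all* answers to a family of linear queries. Our formula involves a quantity of the same kind. It applies to a single accept/reject decision, allows unlimited interaction and many records per client, and loses no logarithms. Unlike their local bound, it requires a large dataset.

**Proof Techniques.** We use a Hellinger inequality of Bar-Yossef et al. (2004). Averaging Hilbert-valued maps over translations goes back to Aharoni et al. (1985), and Andoni et al. (2015) use related ideas to derive embeddings from sketches. Our reduction to two parties resembles amplification by shuffling (Erlingsson et al., 2019). Lemma 4.1 is a version of Maurey's (1974) strengthening of Grothendieck's theorem, for which we give a direct proof.

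## 3 PRIVATE AUDITS OF GLOBAL GROUP FAIRNESS

Fix a model. Each client holds $n\ge1$ scores from group $0$ and $n$ scores from group $1$, and $N=Kn$. The scores may be predictions, losses or vectors. We denote the whole dataset by $x$ and the aggregated score distributions of the two groups by $\mathbb P^0$ and $\mathbb P^1$. Let $z_k\in V_{\mathbb Z}$ be the difference between the two score histograms of client $k$. The *imbalance* of $x$ is

$$z=\sum_{k=1}^Kz_k=N(\mathbb P^0-\mathbb P^1).$$

We call $x$ *fair* if $z=0$. Unfairness is measured by an integral probability metric

$$\mathcal D(\mathbb P^0,\mathbb P^1)=\|z\|_\Psi/N,\qquad \|z\|_\Psi=\sup_{\psi\in\Psi}|\langle\psi,z\rangle|,$$

where $\Psi$ is any nonempty family of functions from $\mathcal Y$ to $[-1,1]$.

**Definition 3.1 (Private Protocol).** In a protocol, the server and the clients send finitely many messages in a fixed order. The law of each message depends on the earlier messages and, if the sender is a client, on that client's data. Client messages lie in standard Borel spaces, and the last message is the output. Let $\Pi_x$ be the law of the transcript. The protocol is $(\varepsilon,\delta)$-*private* if $\Pi_x(E)\le e^\varepsilon\Pi_{x'}(E)+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one score.

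Local computation, message length and the number of rounds are unrestricted. Throughout the paper,

$$K\ge2,\qquad 0<\varepsilon\le1,\qquad t=\sqrt K/\varepsilon,\qquad 0\le\delta\le t^{-2}.$$

**Definition 3.2 (Resolution).** A protocol is an *audit with resolution* $\alpha$ if it accepts every fair dataset with probability at least $0.9$ and rejects every dataset with $\mathcal D(\mathbb P^0,\mathbb P^1)>\alpha$ with probability at least $0.9$. We write $\alpha^\star$ for the infimum of the resolutions of all $(\varepsilon,\delta)$-private audits.

Two quantities describe how well a kernel can dominate $\mathcal D$:

$$
\begin{aligned}
\gamma&=\inf\{a\ge0:\ \|\cdot\|_\Psi\le a\|\cdot\|_\kappa\text{ on }V\text{ for some }\kappa\in\mathcal K\},\\
\omega(t)&=\inf\{at+bt^2:\ a,b\ge0,\ \|\cdot\|_\Psi\le a\|\cdot\|_\kappa+b\|\cdot\|_1\text{ on }V\text{ for some }\kappa\in\mathcal K\}.
\end{aligned}
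$$

**Theorem 3.3 (Price of Global Fairness).** For every $\Psi$, if $N\ge6|\mathcal Y|t$, then

$$c\,\frac{\omega(t)}N\ \le\ \alpha^\star\ \le\ C\,\frac{\omega(t)}N .$$

The upper bound holds for all $N$ and $\mathcal Y$. It is attained with $\delta=0$ in one round, in which each client sends one number. Moreover, $\omega(t)\le\gamma t$, with equality if $t^2\ge|\mathcal Y|$.

For large or infinite $\mathcal Y$, the lower bound applies to the restriction of $\mathcal D$ to any set of at most $N/(6t)$ scores. This identifies the metrics for which global fairness can be audited at the same rate as local fairness.

**Corollary 3.4 (Necessity of the MMD).** For an arbitrary score set $\mathcal Y$, the following are equivalent.

1. $\mathcal D\le a\,\mathrm{MMD}_\kappa$ on finitely supported distributions, for some $a<\infty$ and $\kappa\in\mathcal K$.
2. $N\alpha^\star/t$ is bounded over all $K$, $n$ and $\varepsilon$, with $\delta=0$.
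3. $N\alpha^\star/t$ is bounded over all $n$ and $\varepsilon$, with $K=2$ and $\delta=t^{-2}$.
4. $N\alpha^\star/t$ is bounded over all $K$, with $n=1$, $\varepsilon=1$ and $\delta=t^{-2}$.

By the third statement, two clients can match the $O(1/(\varepsilon N))$ resolution of a trusted curator exactly when their metric is dominated by a bounded-kernel MMD.

## 4 ALGORITHM DESIGN

A Gaussian process $G$ with covariance $\kappa$ satisfies $\langle G,z\rangle\sim\mathcal N(0,\|z\|_\kappa^2)$. One random linear statistic thus reveals the order of magnitude of the MMD, and this statistic decomposes over the clients. However, $G$ is unbounded, so it cannot be privatized directly, and the error caused by clipping it may exceed the signal. The next lemma avoids this by adjusting the covariance before clipping.

**Lemma 4.1 (Bounded Random Feature).** For every $\kappa\in\mathcal K$ there is a random function $\varphi:\mathcal Y\to[-1,1]$ such that

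$$\Pr\big[|\langle\varphi,z\rangle|\ge\|z\|_\kappa/300\big]\ge0.95\qquad\forall z\in V.$$

> **Algorithm 1: One-Number MMD Audit**
>
> 1. The server draws $\varphi$ as in Lemma 4.1 and sends it to all clients.
> 2. Client $k$ returns $\langle\varphi,z_k\rangle$ plus independent Laplace noise of scale $2/\varepsilon$.
> 3. The server rejects if the sum of the replies exceeds $13t$ in absolute value.

**Proposition 4.2 (Guarantees for Algorithm 1).** Algorithm 1 is $(\varepsilon,0)$-private. It accepts with probability at least $0.9$ if $\|z\|_1\le4t$, and it rejects with probability at least $0.9$ if $\|z\|_\kappa\ge7800\,t$.

The guarantee refers to the original kernel, which need not be smooth or translation invariant. We have not optimized the constants.

## 5 ANALYSIS OF ARBITRARY PROTOCOLS

We first show that Algorithm 1 cannot be improved by more than a constant factor. We then turn to measurement and training.

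### 5.1 Every Private Protocol Induces a Kernel

**Theorem 5.1 (Kernel of a Protocol).** Let $N\ge6|\mathcal Y|t$, and consider an $(\varepsilon,\delta)$-private protocol that accepts every fair dataset with probability at least $0.9$. Then there is $\kappa\in\mathcal K$ with the following property. Every $z\in V_{\mathbb Z}$ with $\|z\|_\kappa\le t/340$ is the imbalance of a dataset that is accepted with probability at least $0.4$.

The statement involves no metric. Whatever a protocol was designed to detect, the imbalances it reliably rejects lie outside an MMD ball with radius of order $t$. Algorithm 1 rejects everything outside a constant multiple of the same ball.

The proof has three steps. First, we divide the clients into two coalitions, which scatter histograms $s$ and $s'$ randomly over their members. A martingale inequality shows that one extra record moves the transcript by only $O(1/t)$ in Hellinger distance, even under full interaction. Second, the product structure of transcripts implies that a protocol which rejects the unfair input $(s+z,s)$ must distinguish the two *fair* inputs $(s,s)$ and $(s+z,s+z)$. This step fails for a trusted curator. Third, we average over $s$. The result is a positive definite function of $z$, and the second moments of its spectral measure form the kernel. Details are in Appendices A and B.3.

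### 5.2 Measuring Unfairness

The term $bt^2$ in $\omega$ exploits that $\|z\|_1\le\|z\|_2^2$ for integer vectors. This helps to recognize exact parity. If the clients must estimate the value of the unfairness, the advantage disappears once $t$ is logarithmically large.

**Theorem 5.2 (Price of Measuring Unfairness).** Let $B=|\mathcal Y|$ and $|\Psi|$ be finite. Assume that $t\ge C\log(2|\Psi|)$, $N\ge CB(t+\log B)$ and $\delta\le1/(374\,t^2\sqrt B)$. If an $(\varepsilon,\delta)$-private protocol estimates $\mathcal D(\mathbb P^0,\mathbb P^1)$ within $\beta$ with probability at least $0.9$ on every dataset, then $\beta\ge c\gamma t/N$.

For $\delta>0$, running the factorization mechanism (see Edmonds et al., 2020) at each client releases all the numbers $\langle\psi,z\rangle/N$ with error $C\gamma t\sqrt{\log(2|\Psi|)\log(2/\delta)}/N$. Up to logarithms, estimating their largest absolute value is therefore as hard as releasing all of them.

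### 5.3 Training Fair Models

Let the records now consist of features $X$ and labels, and require privacy with respect to replacing one record within its group. Consider randomized models that draw a score from the distribution $M(X)\theta$. Here $\theta$ ranges over a convex subset $\Theta$ of the Euclidean unit ball of $\mathbb R^d$, and $M(X)$ is a matrix with $\|M(X)v\|_1\le\Lambda\|v\|_2$ for all $v$. Mixtures of $d$ arbitrary base models are an example, with $\Lambda=\sqrt d$. Fairness and unfairness of $\theta$ refer to the score distributions it induces on the two groups.

**Theorem 5.3 (Price of Fair Training).** Let $\mathcal Y$ be finite.

1. For $\delta>0$, there is a one-round $(\varepsilon,\delta)$-private protocol that outputs a convex set $\widehat\Theta\subseteq\Theta$. With probability at least $0.9$, this set contains all fair models, and all its elements have unfairness at most $C\gamma\Lambda t\sqrt{d\log(2/\delta)}/N$.
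2. There is a model class with $d=2$ and $\Lambda=\sqrt2$ for which the following holds. Suppose that, on every dataset and with probability at least $0.9$, an $(\varepsilon,\delta)$-private protocol returns a model whose unfairness is at most $\alpha$ and whose error rate exceeds that of the best fair model by less than $1/4$. Then $\alpha\ge\alpha^\star/2$.

The set $\widehat\Theta$ is public, so a private federated optimizer can be run on it without further attention to fairness. For bounded $\gamma$, the resulting unfairness has the same order as the privacy term in the optimal risk of convex federated learning (Lowy and Razaviyayn, 2023). If no bounded-kernel MMD dominates the metric, part 2 and Theorem 3.3 rule out such a guarantee uniformly over finite score sets, even with two parameters.

## 6 EXAMPLES

We now evaluate Theorem 3.3 for the usual fairness metrics.

**Proposition 6.1 (Standard Metrics).** The optimal resolution has the order given below. In the last three rows, the constants may depend on the dimension $q$.

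| Metric | Order of $N\alpha^\star$ | Valid for |
|---|---|---|
| Kolmogorov, $B$ ordered scores | $\min\{t\log B,\ t^2\}$ | $N\ge6Bt$ |
| Total variation, $B$ scores | $\min\{t\sqrt B,\ t^2\}$ | $N\ge6Bt$ |
| 1-Wasserstein on $[0,1]$ | $t$ | $N\ge Ct^3$ |
| 1-Wasserstein on $[0,1]^2$ | $t\sqrt{\log t}$ | $N\ge Ct^3$ |
| 1-Wasserstein on $[0,1]^q$, $q\ge3$ | $t^{2-2/q}$ | $N\ge C_qt^3$ |

For scalar scores, the Wasserstein metric is dominated by the MMD of the distance kernel $\min\{y,y'\}$. The kernel used in the experiments of Rychener, Kuhn and Hu (2025) is therefore optimal for this metric. For the Kolmogorov metric on $[0,1]$ and for vector-valued Wasserstein fairness, no protocol attains the rate $t/N$ for all $t$.

## 7 Conclusions

For private audits of global group fairness, restricting attention to MMDs loses only a constant factor. The design problem reduces to choosing the kernel that best dominates the desired metric.

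Our lower bounds assume that the server sees all messages, so they do not cover secure aggregation or cryptographic protocols. They also require datasets that are large relative to the score set, and they concern the aggregated data rather than a sampled population. A formula for small datasets or for population-level fairness remains open.

## References

- J. Acharya, C. Canonne, C. Freitag, H. Tyagi. Test without trust: Optimal locally private distribution testing. *AISTATS*, 2019.
- I. Aharoni, B. Maurey, B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.
- M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.
- H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
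- L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.
- T. Cai, A. Chakraborty, L. Vuursteen. Federated nonparametric hypothesis testing with differential privacy constraints. arXiv:2406.06749, 2024.
- T.-H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. *ESA*, 2012.
- A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling. *SODA*, 2019.
- M. Haghifam, K. K. Patel, A. Blum, G. Fanti, J. Ziani. Should we combine our data? arXiv:2611.03599, 2026.
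- A. Kent, T. Berrett, Y. Yu. Locally differentially private two-sample testing. arXiv:2505.24811, 2025.
- B. Lee, I. Kim, C. Park. Minimax Wasserstein testing under differential privacy. arXiv:2610.14432, 2026.
- A. Lowy, M. Razaviyayn. Private federated learning without a trusted server. *ICLR*, 2023.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
- A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
- Y. Rychener, D. Kuhn, Y. Hu. Global group fairness in federated learning via function tracking. *AISTATS*, 2025.
- Y. Rychener, B. Taskesen, D. Kuhn. Metrizing fairness. arXiv preprint, 2022.
- G. Xue, Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.

# Appendix

## A Auxiliary Results

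In this section $B=|\mathcal Y|$ is finite, and an $(\varepsilon,\delta)$-private protocol is fixed. We use the Hellinger distance, normalized as $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2\le2$, that $H^2$ is jointly convex and does not increase under post-processing, and that $|P(E)-Q(E)|\le H(P,Q)$ for every event $E$.

Each client has finitely many possible datasets. Let $\nu$ be the law of the transcript when each client message is drawn from the average of its conditional laws over these datasets. Multiplying the conditional densities of the messages gives

$$\frac{d\Pi_x}{d\nu}(\tau)=\prod_{k=1}^Kq_k(\tau,x_k),\tag{1}$$

where $x_k$ is the data of client $k$ and $q_k$ collects the densities of its messages.

### A.1 Reduction to Two Parties

**Lemma A.1 (Hiding a Change among Clients).** Fix a dataset $x$. For each $k$, let $P_k$ be a mixture of laws $\Pi_{x'}$, where $x'$ differs from $x$ in at most one score of client $k$. If $w_0,\dots,w_K\ge0$ sum to one, then

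$$H^2\Big(w_0\Pi_x+\sum_{k\ge1}w_kP_k,\ \Pi_x\Big)\le64\varepsilon^2\sum_{k\ge1}w_k^2+16\delta\sum_{k\ge1}w_k.$$

*Proof.* We may assume that all conditional densities in (1) are bounded away from zero. Indeed, mixing each message law with a small multiple of the average law changes $\delta$ and all transcript laws by arbitrarily small amounts.

All expectations below are taken under $\Pi_x$. Let $L_k^j$ be the likelihood ratio of $P_k$ to $\Pi_x$ on the first $j$ messages. It is a bounded positive martingale that starts at $1$ and changes only when client $k$ speaks. Put $M^j=w_0+\sum_kw_kL_k^j$, and denote the final values by $L_k$ and $M$. For $g(u)=1/(1+u)$, define

$$\Gamma(u,v)=g(u+v)-g(u)-g'(u)v=\frac{v^2}{(1+u)^2(1+u+v)}.$$

This is nonincreasing in $u$ on the region where $u\ge0$ and $u+v\ge0$.

If client $k$ sends message $j$, then $M^j$ and $w_kL_k^j$ have the same increment $v$, and $M^{j-1}\ge w_kL_k^{j-1}$. By the martingale property,

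$$\mathbb E[g(M^j)-g(M^{j-1})]=\mathbb E\,\Gamma(M^{j-1},v)\le\mathbb E\,\Gamma(w_kL_k^{j-1},v)=\mathbb E[g(w_kL_k^j)-g(w_kL_k^{j-1})].$$

Summing over all messages and using $\mathbb EM=\mathbb EL_k=1$ gives

$$\mathbb E\,\Gamma(1,M-1)\le\sum_k\mathbb E\,\Gamma\big(w_k,w_k(L_k-1)\big).$$

The squared Hellinger distance in the lemma therefore satisfies

$$\mathbb E(\sqrt M-1)^2\le\mathbb E\frac{(M-1)^2}{1+M}\le4\sum_k\mathbb E\frac{w_k^2(L_k-1)^2}{1+w_kL_k}.\tag{2}$$

Privacy gives $\mathbb E(L_k-e^\varepsilon)_+\le\delta$ and $\mathbb E(e^{-\varepsilon}-L_k)_+\le\delta$. Hence $\mathbb E(|L_k-1|-2\varepsilon)_+\le2\delta$. If $|L_k-1|\le4\varepsilon$, the last fraction in (2) is at most $16\varepsilon^2w_k^2$. Otherwise it is at most $w_k|L_k-1|\le2w_k(|L_k-1|-2\varepsilon)_+$. Its expectation is thus at most $16\varepsilon^2w_k^2+4\delta w_k$. ∎

Write $\mathcal Y=\{0,1,\dots,m\}$ with $m=B-1$. We identify $V$ with $\mathbb R^m$ by dropping coordinate $0$, and denote the unit vectors by $e_1,\dots,e_m$. Let

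$$S=\{s\in\mathbb Z^m:\ s\ge0,\ \textstyle\sum_is_i\le N/6\}.$$

**Lemma A.2 (Two Coalitions).** For $s,s'\in S$ there are random datasets with imbalance $s-s'$ whose transcript laws $\Pi_{s,s'}$ have $\nu$-densities of the form $a_s(\tau)b_{s'}(\tau)$. If also $s+e_i\in S$ and $\lambda\in[0,1]$, then

$$H^2\big((1-\lambda)\Pi_{s,s'}+\lambda\Pi_{s+e_i,s'},\ \Pi_{s,s'}\big)\le384\lambda^2/t^2+16\lambda\delta.$$

The same bound holds for a change in $s'$.

*Proof.* Divide the clients into two coalitions with at least $K/3$ members each. Fill the group-$0$ positions of the first coalition, in uniformly random order, with $s_i$ copies of each score $i\ge1$ and with zeros. Independently, fill the group-$1$ positions of the second coalition in the same way from $s'$. Set all other scores to zero. The imbalance is $s-s'$, and the product form follows from (1) and independence.

An arrangement for $s+e_i$ is obtained from one for $s$ by replacing a uniformly chosen zero, among the first coalition's group-$0$ positions, with $i$. There are at least $N/3-N/6=N/6$ such zeros, and each client holds at most $n$ of them. Conditionally on the dataset for $(s,s')$, Lemma A.1 thus applies with $w_k\le6\lambda/K$ for $k\ge1$ and $\sum_{k\ge1}w_k=\lambda$. Joint convexity removes the conditioning. The argument for $s'$ is symmetric. ∎

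### A.2 Construction of the Kernel

**Lemma A.3 (Averaging over Cancelling Biases).** Let $\eta>0$, $J=\lceil1/\eta\rceil$ and $Q=\{1,\dots,J\}^m$. Let $(P_{s,s'})_{s,s'\in Q}$ be probability measures with $\nu$-densities $a_sb_{s'}$. Assume that changing $s$ or $s'$ by a unit vector within $Q$ moves $P_{s,s'}$ by at most $\eta$ in Hellinger distance. Then there is $\kappa\in\mathcal K$ such that, for every $z\in\mathbb Z^m$ with $\|z\|_\kappa\le1/(17\eta)$, some $s$ satisfies

$$s,\ s+z\in Q\qquad\text{and}\qquad H(P_{s+z,s},P_{s,s})\le1/2.$$

*Proof.* The functions $f(s)=\sqrt{a_sb_s}$ are unit vectors in $L^2(\nu)$. By the inequality of arithmetic and geometric means,

$$\langle f(s),f(s')\rangle\le\frac12\int\sqrt{a_sa_{s'}}\,(b_s+b_{s'})\,d\nu\le1-\frac14H^2(P_{s',s},P_{s,s}).\tag{3}$$

The triangle inequality gives $\|f(s+e_i)-f(s)\|\le2\eta$, and so $\langle f(s),f(s+e_i)\rangle\ge1-2\eta^2$.

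Define $w(s)=\prod_i\sqrt{2/(J+1)}\,\sin(\pi s_i/(J+1))$ on $Q$, and set $w=0$ and $f=0$ outside $Q$. Then $w\ge0$ and

$$\sum_sw(s)^2=1,\qquad\sum_sw(s)w(s+e_i)=\cos\frac{\pi}{J+1}.$$

Consider the autocorrelation

$$\Phi(z)=\sum_{s\in\mathbb Z^m}w(s)w(s+z)\langle f(s),f(s+z)\rangle.$$

By Parseval's identity, $\Phi(z)=\mathbb E\cos\langle z,\xi\rangle$, where $\xi\in[-\pi,\pi]^m$ has the probability density

$$(2\pi)^{-m}\Big\|\sum_sw(s)f(s)e^{\mathrm i\langle s,\xi\rangle}\Big\|^2.$$

We have $1-\Phi(e_i)\le1-\cos(\pi/(J+1))+2\eta^2\le7\eta^2$. Since $u^2\le\frac{\pi^2}2(1-\cos u)$ on $[-\pi,\pi]$, it follows that $\mathbb E\xi_i^2\le36\eta^2$. Hence

$$\kappa(i,j)=\frac{\mathbb E\,\xi_i\xi_j}{36\eta^2}\quad(i,j\ge1),\qquad\kappa(0,\cdot)=\kappa(\cdot,0)=0,$$

defines a kernel in $\mathcal K$. If $\|z\|_\kappa\le1/(17\eta)$, then

$$1-\Phi(z)\le\tfrac12\mathbb E\langle z,\xi\rangle^2=18\eta^2\|z\|_\kappa^2\le\tfrac1{16}.$$

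The weights $w(s)w(s+z)$ are nonnegative and sum to at most one. Therefore some $s$ with $s,s+z\in Q$ has $\langle f(s),f(s+z)\rangle\ge15/16$. The claim follows from (3). ∎

### A.3 From Integer to Real Imbalances

Let $\Delta=\max_{y,y'}\|\mathbf 1_y-\mathbf 1_{y'}\|_\Psi$.

**Lemma A.4 (Rounding).** Let $\kappa\in\mathcal K$, $r>0$ and $R\ge\Delta$. If $\|z\|_\Psi\le R$ for all $z\in V_{\mathbb Z}$ with $\|z\|_\kappa\le r$, then $\omega(r)\le68R$.

*Proof.* Applying the hypothesis to $\lfloor r/2\rfloor(\mathbf 1_y-\mathbf 1_{y'})$ gives $R\ge\Delta\max\{1,\lfloor r/2\rfloor\}\ge\Delta r/4$.

Take $z\in V$ with $\|z\|_\kappa\le r/2$ and $\|z\|_1\le r^2/32$. Write $z=\mu(p-p')$, where $p,p'$ are probability vectors and $\mu=\|z\|_1/2$. Let $\tilde z\in V_{\mathbb Z}$ be the sum of a Poisson$(\mu)$ number of independent terms $\mathbf 1_Y-\mathbf 1_{Y'}$ with $Y\sim p$ and $Y'\sim p'$. Then $\mathbb E\tilde z=z$, and for each $\psi\in\Psi$,

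$$\mathbb E\|\tilde z-z\|_\kappa^2\le4\mu\le r^2/16,\qquad\mathbb E\langle\psi,\tilde z-z\rangle^2\le\mu\Delta^2\le\Delta^2r^2/64.$$

By Markov's inequality, the events $\|\tilde z-z\|_\kappa\le r/2$ and $|\langle\psi,\tilde z-z\rangle|\le\Delta r/4$ each have probability at least $3/4$. On their intersection $\|\tilde z\|_\kappa\le r$, so $|\langle\psi,z\rangle|\le R+\Delta r/4\le2R$. By homogeneity,

$$\|z\|_\Psi\le\frac{4R}r\|z\|_\kappa+\frac{64R}{r^2}\|z\|_1\qquad\forall z\in V.\qquad∎$$

We record two further facts. For $a_i\ge0$ and $\kappa_i\in\mathcal K$, concavity of the square root gives

$$\sum_ia_i\|z\|_{\kappa_i}\le\Big(\sum_ia_i\Big)\|z\|_{\bar\kappa},\tag{4}$$

where $\bar\kappa\in\mathcal K$ is the average of the $\kappa_i$ with weights proportional to the $a_i$. As $\|z\|_1\le\sqrt B\|z\|_I$, every pair $(a,b)$ in the definition of $\omega$ satisfies $a+b\sqrt B\ge\gamma$. Taking $b=0$ shows that $\omega(r)\le\gamma r$ for all $r$. Hence

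$$\omega(r)=\gamma r\qquad\text{if }r^2\ge B.\tag{5}$$

## B Proofs

The proofs follow the order of the main text. Those in B.2 and B.3 do not depend on B.1.

### B.1 Proofs of Section 3

*Proof of Theorem 3.3.* For the upper bound, let $(a,b,\kappa)$ be feasible in the definition of $\omega$. Run Algorithm 1 with $\kappa'=(\kappa+I)/2$. If $z\in V_{\mathbb Z}$ and $\|z\|_{\kappa'}<7800t$, then $\|z\|_\kappa\le Ct$ and, by integrality, $\|z\|_1\le\|z\|_I^2\le Ct^2$. Thus $\|z\|_\Psi\le C(at+bt^2)$. By Proposition 4.2, the algorithm has resolution $C(at+bt^2)/N$.

For the lower bound, consider a private audit with resolution $\alpha$, and let $\kappa$ be its kernel from Theorem 5.1. A dataset accepted with probability at least $0.4$ has unfairness at most $\alpha$. Therefore $\|z\|_\Psi\le N\alpha$ for all $z\in V_{\mathbb Z}$ with $\|z\|_\kappa\le t/340$.

Next, the dataset in which all scores equal $y'$ is fair. Changing one group-$0$ score to $y$ gives the imbalance $\mathbf 1_y-\mathbf 1_{y'}$. By privacy, this dataset is rejected with probability at most $0.1e^\varepsilon+\delta<0.9$. Hence $N\alpha\ge\Delta$. Lemma A.4 now yields

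$$\omega(t)\le340^2\,\omega(t/340)\le68\cdot340^2\,N\alpha.$$

The last assertion of the theorem follows from the choice $b=0$ and from (5). ∎

*Proof of Corollary 3.4.* Statement 1 implies statement 2 by Theorem 3.3, and statement 2 implies statements 3 and 4.

Assume statement 3 or 4, and let $F\subseteq\mathcal Y$ be finite. In either case the free parameters can be chosen so that $t^2\ge|F|$ and $N\ge6|F|t$. An audit on $\mathcal Y$ is also an audit on $F$. By Theorem 3.3, the constant $\gamma$ of the metric restricted to $F$ is therefore smaller than some $a<\infty$ that does not depend on $F$.

Extending kernels by zero, we see that the set

$$\{\kappa\in\mathcal K:\ \|z\|_\Psi\le a\|z\|_\kappa\text{ for all }z\in V\text{ supported in }F\}$$

is nonempty. These sets are closed in the compact space $[-1,1]^{\mathcal Y\times\mathcal Y}$ and decrease as $F$ grows. They thus have a common element, which proves statement 1. ∎

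### B.2 Proofs of Section 4

*Proof of Lemma 4.1.* Raising the diagonal of $\kappa$ only increases $\|z\|_\kappa$, so we assume $\kappa(y,y)=1$. Let $\operatorname{clip}$ be the projection onto $[-5,5]$, and put $r(u)=u-\operatorname{clip}(u)$. For a standard Gaussian $g$, let $p=\Pr[|g|>5]<10^{-6}$.

For standard Gaussians $g,g'$ with correlation $u$, the Hermite expansion of the odd function $r$ gives

$$\mathbb E\,r(g)r(g')=\varrho(u)=\sum_{j\ge1}a_ju^j,\qquad a_j\ge0,\qquad\sum_jja_j=\mathbb E\,r'(g)^2=p.$$

Thus $\varrho(1)\le p$, and $\varrho$ is $p$-Lipschitz on $[-1,1]$. Consider the map

$$\kappa'\mapsto\Big(1-\frac{\varrho(1)}{2p}\Big)\kappa+\frac1{2p}\varrho(\kappa'),$$

where $\varrho$ acts entrywise. By the Schur product theorem, it preserves the positive semidefinite kernels with unit diagonal. It is a $\frac12$-contraction in the supremum norm, so it has a fixed point $\kappa_*$. With $\sigma=\|z\|_{\kappa_*}$, the fixed-point equation implies

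$$\|z\|_\kappa^2\le2\sigma^2,\qquad\|z\|^2_{\varrho(\kappa_*)}\le2p\sigma^2.$$

Let $G$ be a centered Gaussian process with covariance $\kappa_*$, and set $\varphi=\operatorname{clip}(G)/5$. Then

$$5\langle\varphi,z\rangle=\langle G,z\rangle-\langle r(G),z\rangle.$$

The claim is trivial if $\sigma=0$. Otherwise, the first term is $\mathcal N(0,\sigma^2)$, so its modulus is below $\sigma/20$ with probability at most $0.04$. The second term has second moment at most $2p\sigma^2$, so its modulus exceeds $\sigma/40$ with probability at most $3200p<0.01$. Outside these two events, $|\langle\varphi,z\rangle|\ge\sigma/200\ge\|z\|_\kappa/300$. ∎

*Proof of Proposition 4.2.* For every $\varphi$, changing one score changes one value $\langle\varphi,z_k\rangle$ by at most $2$. This proves privacy.

The sum of the replies is $\langle\varphi,z\rangle+W$, where $W$ is centered with variance $8t^2$. If $\|z\|_1\le4t$, rejection requires $|W|>9t$, which has probability at most $8/81<0.1$. If $\|z\|_\kappa\ge7800t$, then $|\langle\varphi,z\rangle|\ge26t$ with probability at least $0.95$, while $\Pr[|W|\ge13t]\le8/169<0.05$. ∎

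### B.3 Proofs of Section 5

*Proof of Theorem 5.1.* Take $\eta=20/t$. Then $J=\lceil t/20\rceil\le t$, so the box $Q$ of Lemma A.3 is contained in $S$. Lemma A.2 with $\lambda=1$ and $\delta\le t^{-2}$ shows that the family $(\Pi_{s,s'})$ satisfies the hypotheses of Lemma A.3. Let $\kappa$ be the resulting kernel.

If $z\in V_{\mathbb Z}$ and $\|z\|_\kappa\le t/340$, there is $s$ with $H(\Pi_{s+z,s},\Pi_{s,s})\le1/2$. The law $\Pi_{s,s}$ is a mixture over fair datasets. Hence the acceptance probability under $\Pi_{s+z,s}$ is at least $0.9-0.5=0.4$. This law is a mixture over datasets with imbalance $z$, and one of them must be accepted with probability at least $0.4$. ∎

*Proof of Theorem 5.2.* We apply Lemma A.3 on a finer lattice, whose points the coalitions round randomly to datasets. Put

$$\lambda=\frac1{374\sqrt B},\qquad\eta=\frac{22\lambda}t,\qquad r=\frac1{17\eta}=t\sqrt B.$$

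By assumption, $\delta\le\lambda/t^2$.

**Part 1: Rounding.** By compactness there is $\kappa_0\in\mathcal K$ with $\|\cdot\|_\Psi\le\gamma\|\cdot\|_{\kappa_0}$. Equip $V=\mathbb R^m$ with the Euclidean norm given by $|z|^2=(\|z\|_{\kappa_0}^2+\sum_{i=1}^mz_i^2)/5$. Then

$$|e_i|\le1,\qquad|z_i|\le\sqrt5\,|z|,\qquad\|z\|_\Psi\le\sqrt5\,\gamma|z|.$$

Let $e_1^*,\dots,e_m^*$ be the unnormalized Gram–Schmidt vectors of $e_1,\dots,e_m$. They have norm at most $1$. We round $v\in\mathbb R^m$ by a randomized form of Babai's (1986) method. Start with the residual $v$. For $i=m,\dots,1$, round the $e_i^*$-coordinate of the residual to an adjacent integer without bias, and subtract that multiple of $e_i$. The chosen integers form a vector $[v]\in\mathbb Z^m$.

By construction, $[v+e_i]$ has the law of $[v]+e_i$. Moreover, $v-[v]=\sum_iu_ie_i^*$, where $u_m,\dots,u_1$ are martingale differences bounded by $1$.

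Let $G$ be a standard Gaussian vector for the norm $|\cdot|$, and put $\rho(v)=[v+\sqrt t\,G]$. By the Azuma–Hoeffding bound, every linear functional of norm one, evaluated at $\rho(v)-v$, is subgaussian with variance proxy $t+1$. Union bounds give

$$\Pr[\|\rho(v)-v\|_\Psi>E]\le0.01,\qquad\Pr\Big[\max_{1\le i\le m}|\rho(v)_i-v_i|>U\Big]\le\lambda^2/t^2,\tag{6}$$

where $E=C\gamma\sqrt{t\log(2|\Psi|)}$ and $U=C(t+\log B)$.

**Part 2: Sensitivity on the Finer Lattice.** For $u$ in the box $Q$ of Lemma A.3, let $v(u)=(U,\dots,U)+\lambda u$. Given $u,u'\in Q$, the two coalitions independently draw $\rho(v(u))$ and $\rho(v(u'))$. They use these as their inputs in Lemma A.2, replacing an input outside $S$ by $0$. The resulting transcript laws $P_{u,u'}$ have densities of product form.

We have $\lambda J\le t+1$. Outside the second event in (6), the assumption on $N$ therefore ensures that $\rho(v(u))$ and $\rho(v(u))+e_i$ both lie in $S$.

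Replacing $u$ by $u+e_i$ shifts $v=v(u)$ by $\lambda e_i$. We first compare the law of $v+\lambda e_i+\sqrt tG$ with that of $v+\zeta e_i+\sqrt tG$, where $\zeta$ is an independent Bernoulli$(\lambda)$ variable. Let $b=|e_i|/\sqrt t\le1$. Relative to the law of $v+\sqrt tG$, the two densities are

$$p_1=e^{\lambda bg-\lambda^2b^2/2},\qquad p_2=1-\lambda+\lambda e^{bg-b^2/2}\ge\tfrac12,$$

where $g$ is the standard Gaussian coordinate in direction $e_i$. Their Hermite expansions agree in degrees $0$ and $1$. The squared Hellinger distance is thus at most

$$2\,\mathbb E(p_1-p_2)^2=2\sum_{j\ge2}\frac{(\lambda-\lambda^j)^2b^{2j}}{j!}\le2\lambda^2b^4\le\frac{2\lambda^2}{t^2}.$$

After rounding, the second vector has the law of $\rho(v)+\zeta e_i$. By Lemma A.2, (6) and joint convexity, the corresponding transcript law has squared Hellinger distance at most $(384+16+2)\lambda^2/t^2$ from $P_{u,u'}$. Hence

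$$H(P_{u+e_i,u'},P_{u,u'})\le(\sqrt2+\sqrt{402})\lambda/t\le\eta.$$

The same argument applies to $u'$.

**Part 3: Conclusion.** Let $\kappa$ be the kernel from Lemma A.3, and take $z\in V_{\mathbb Z}$ with $\|z\|_\kappa\le r$. Choose $u$ with $H(P_{u+z,u},P_{u,u})\le1/2$. Let $T$ be $N$ times the protocol's estimate. Its accuracy and (6) give

$$P_{u,u}[T\le2E+N\beta]\ge0.86,\qquad P_{u+z,u}[T\ge\lambda\|z\|_\Psi-2E-N\beta]\ge0.86.$$

These events cannot be disjoint, as the two laws differ by at most $1/2$ on every event. Therefore $\|z\|_\Psi\le R$, where $R=(4E+2N\beta)/\lambda$. Since $r\ge2$, this includes $R\ge\Delta$. Lemma A.4 and (5) yield $\gamma r\le68R$, that is,

$$\gamma t/374\le68\,(4E+2N\beta).$$

The assumption $t\ge C\log(2|\Psi|)$ allows the term in $E$ to be absorbed on the left. ∎

*Proof of Theorem 5.3.* For part 1, let $Z_k$ be the sum of $M(X)$ over the group-$0$ records of client $k$, minus the sum over its group-$1$ records. With $Z=\sum_kZ_k$, the imbalance of the model $\theta$ is $Z\theta$. Choose $\kappa\in\mathcal K$ with $\|\cdot\|_\Psi\le\gamma\|\cdot\|_\kappa$.

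The server draws $\ell=\lceil Cd\rceil$ independent features from Lemma 4.1 and arranges them as the rows of a matrix $F$. Replacing one record changes $FZ_k$ by at most $2\Lambda\sqrt\ell$ in Frobenius norm. By the Gaussian mechanism, client $k$ may thus release $FZ_k$ after adding independent Gaussian noise with standard deviation $\sigma=C\Lambda\sqrt{\ell\log(2/\delta)}/\varepsilon$ to each entry. The server obtains $FZ+W$. The standard norm bound for Gaussian matrices gives

$$\|W\|_{\rm op}\le u:=C\sigma\sqrt{K\ell}$$

with probability at least $0.95$. The output is $\widehat\Theta=\{\theta\in\Theta:\|(FZ+W)\theta\|_2\le u\}$.

The rows of $FZ$ are independent and identically distributed. The sets $\{v\in\mathbb R^d:|\langle v,\theta\rangle|\ge h\}$ are unions of two halfspaces, so they form a class of VC dimension $O(d)$. By Lemma 4.1 and the Vapnik–Chervonenkis inequality, the following holds with probability at least $0.95$: for all $\theta\in\Theta$, at least half of the entries of $FZ\theta$ have modulus at least $\|Z\theta\|_\kappa/300$.

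Suppose both events occur. A fair $\theta$ has $Z\theta=0$ and so lies in $\widehat\Theta$. Conversely, every $\theta\in\widehat\Theta$ has $\|FZ\theta\|_2\le2u$. Therefore

$$\|Z\theta\|_\Psi\le\gamma\|Z\theta\|_\kappa\le C\gamma u/\sqrt\ell\le C\gamma\Lambda t\sqrt{d\log(2/\delta)}.$$

For part 2, let features and labels lie in $\mathcal Y$. The model $(\theta_1,1-\theta_1)$ outputs its feature with probability $\theta_1$ and a uniformly random score otherwise. Given a dataset of scores to be audited, use each score as both feature and label. The model then has error rate $(1-\theta_1)(1-1/|\mathcal Y|)$ and unfairness $\theta_1\mathcal D(\mathbb P^0,\mathbb P^1)$.

If the dataset is fair, the best fair model has error zero, so a successful learner returns $\theta_1>1/2$. If $\mathcal D(\mathbb P^0,\mathbb P^1)>2\alpha$, it returns $\theta_1<1/2$. Thresholding $\theta_1$ thus gives a private audit with resolution $2\alpha$. ∎

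### B.4 Proofs of Section 6

*Proof of Proposition 6.1.* By Theorem 3.3, it suffices to bound $\omega$. We always have $\omega(t)\le t^2$. In each lower bound, $(a,b,\kappa)$ denotes an arbitrary feasible triple in the definition of $\omega$.

**Kolmogorov.** Here $\mathcal Y=\{1,\dots,B\}$, and $\Psi$ consists of the indicators of initial segments. Each segment is a disjoint union of dyadic blocks, with at most one block from each of $O(\log B)$ levels. Let $\kappa_i(y,y')$ indicate that $y$ and $y'$ share a block at level $i$. Then $\|z\|_\Psi\le\sum_i\|z\|_{\kappa_i}$, and (4) gives $\gamma\le C\log B$.

For the lower bound, the case $B=2$ follows from $1=\Delta\le2a+2b$. Otherwise let $J=\lfloor B/3\rfloor$. For $J<j\le2J$, define $z^j(y)=1/(j-y+\frac12)$ if $j-J<y\le j+J$, and $z^j(y)=0$ otherwise. Then $z^j\in V$ and

$$\|z^j\|_\Psi=\tfrac12\|z^j\|_1=h:=\sum_{l=0}^{J-1}\frac1{l+1/2}\asymp\log B.$$

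The vectors $z^j$ are translates of one sequence, whose Fourier transform has modulus

$$2\,\Big|\sum_{l=0}^{J-1}\frac{\sin((l+1/2)\xi)}{l+1/2}\Big|.$$

These are partial Fourier sums of a square wave, so they are uniformly bounded. Hence $\sum_jz^j(z^j)^\top\preceq CI$ and $\sum_j\|z^j\|_\kappa^2\le C\operatorname{tr}\kappa\le CB$. Some $j$ thus has $\|z^j\|_\kappa\le C$, which gives $h\le Ca+2bh$. Therefore $a\ge c\log B$ or $b\ge1/4$.

**Total Variation.** Here $\|z\|_\Psi=\|z\|_1/2\le\sqrt B\|z\|_I$, so $\gamma\le\sqrt B$. For the lower bound, let $J=\lfloor B/2\rfloor$ and $z=\sum_{i=1}^J\pm(\mathbf 1_{2i-1}-\mathbf 1_{2i})$ with independent uniform signs. Then $\mathbb E\|z\|_\kappa^2\le4J$, which gives $J\le2a\sqrt J+2bJ$. Therefore $a\ge\sqrt J/4$ or $b\ge1/4$.

**Wasserstein.** Here $\Psi$ consists of the functions on $[0,1]^q$ that vanish at the origin and are $1$-Lipschitz for the maximum norm. Constants may now depend on $q$.

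Extend $\psi\in\Psi$ by reflection to a $2$-periodic Lipschitz function. Convolution with a product Jackson kernel gives a $1$-Lipschitz trigonometric polynomial $\psi_J$ with frequencies $\|k\|_\infty\le J$ and $\|\psi-\psi_J\|_\infty\le C/J$. Parseval's identity for its gradient gives $\sum_k\|k\|_2^2|\widehat\psi_J(k)|^2\le C$. Define

$$A_J=\sum_{0<\|k\|_\infty\le J}\|k\|_2^{-2},\qquad\kappa_J(y,y')=\frac1{A_J}\sum_{0<\|k\|_\infty\le J}\frac{\cos(\pi\langle k,y-y'\rangle)}{\|k\|_2^2}.$$

Then $\kappa_J\in\mathcal K$, and the Cauchy–Schwarz inequality yields

$$\|z\|_\Psi\le C\sqrt{A_J}\,\|z\|_{\kappa_J}+C\|z\|_1/J.$$

The sum $A_J$ is of order $1$, $\log(2J)$ and $J^{q-2}$ for $q=1$, $q=2$ and $q\ge3$, respectively. The upper bounds follow by taking $J=\lceil t\rceil$ for $q\le2$ and $J=\lceil t^{2/q}\rceil$ for $q\ge3$.

For the lower bounds, draw two independent uniform samples of size $\ell=\lceil t^2\rceil$ from the cube. The expected cost of an optimal matching between them is of order $\sqrt\ell$ for $q=1$, $\sqrt{\ell\log\ell}$ for $q=2$ (Ajtai et al., 1984), and $\ell^{1-1/q}$ for $q\ge3$. Round all points to a grid of mesh $c\ell^{-1/q}$. This changes the cost by at most $2c\ell^{1-1/q}$, which preserves these orders if $c$ is small.

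Let $z$ be the difference of the two rounded histograms. By Kantorovich duality, $\|z\|_\Psi$ is their matching cost. Moreover, $\|z\|_1\le2\ell$ and $\mathbb E\|z\|_\kappa^2\le4\ell$. Every triple that is feasible on the grid therefore satisfies

$$\mathbb E\|z\|_\Psi\le2a\sqrt\ell+2b\ell\le C(at+bt^2).$$

The grid has at most $Ct^2$ points, so Theorem 3.3 applies to it when $N\ge Ct^3$. This gives the three lower bounds. ∎
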